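# Unbiased Sparse Covariance Neural Networks from a Single Complex Mask

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse covariance neural networks save computation by dropping covariance entries at random. Rescaling the retained entries makes one graph shift unbiased, but bias returns when the mask is reused or a nonlinearity is applied. We ask whether one mask, drawn once, can be unbiased for a whole network. This is impossible with real weights and possible with complex ones. For every retention probability we construct a mask that is exactly unbiased for every entire function of the covariance matrix, and we show that its weights are as small as possible. The imaginary part of the output gives an unbiased estimate of the squared error. With $N$ nodes and $d\gtrsim\log N$ retained entries per row, every network with analytic activations reproduces its dense pooled output to order $1/\sqrt{Nd}$, whereas real masks can have bias of order $1/d$. For linear filters, the same mask attains the minimax readout error among all estimators that see the retained entries. For Lipschitz responses, the optimal rate improves on $1/\sqrt d$ by exactly one logarithm.

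## I. Introduction

Covariance neural networks (VNNs) use a covariance matrix as the shift operator of a graph neural network [2]. This matrix is usually dense, so one shift costs $N^2$ operations. Cavallo, Gao and Isufi [1] reduce the cost by keeping each entry with its own probability, for instance one proportional to its magnitude.

The analysis in [1] draws a new mask at every hop, while its performance experiments keep one matrix throughout. A single mask is cheaper to store, and the resulting filter is still a polynomial in one matrix. However, a walk may now cross the same random edge twice, so its expected weight involves the second moment of the mask. Nonlinear activations bring in higher moments as well, even if the masks are redrawn. Rescaling corrects only the first moment.

We therefore ask: *can the retained entries be weighted so that one sparse matrix is unbiased for all filters and networks at once?* A weight $w$ would have to vanish most of the time and still satisfy $\mathbb Ew^k=1$ for every $k$. For a real weight, the cases $k=1,2$ force $w=1$. We show that complex solutions exist at every sparsity level and that they give optimal error rates. The contributions are as follows.

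**(C1) Exact masks.** We construct a mask that is unbiased for every entire function of the covariance (Thm. 1). Its weights are the unique exact weights of smallest modulus (Thm. 2).

**(C2) Stability of networks.** For analytic activations such as tanh, softplus and GELU, pooled outputs and their gradients have error of order $1/\sqrt{Nd}$ (Thm. 3). Real masks, whether reused or redrawn, can have bias of order $1/d$ (Prop. 1).

**(C3) Stability of long filters.** For linear filters we give dimension-free bounds with explicit dependence on the order (Thm. 4).

**(C4) Optimality.** We prove matching lower bounds on the readout error of arbitrary estimators (Thm. 5).

Section II fixes the setting and Section III introduces the mask. Sections IV and V treat stability and optimality, and Section VI discusses earlier work. All proofs are in the appendices.

## II. Preliminaries

Let $C\in\mathbb R^{N\times N}$ be the covariance matrix to be sparsified, typically a sample covariance. We scale it so that
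$$\sum_{j}|c_{ij}|\le1\quad\text{for every }i .$$
Its spectrum then lies in $[0,1]$. We write $\mathcal C_m$ for the set of such matrices, of any dimension, with $|c_{ij}|\le1/m$ for $i\ne j$. For example, any correlation matrix divided by $N$ lies in $\mathcal C_N$.

The letter $c$ without indices and the symbol $\lesssim$ refer to positive absolute constants. For a random vector we write $\|\psi\|_{L^2}^2=\mathbb E\|\psi\|^2$.

### A. Covariance Filters and Networks

A covariance filter of order $K$ maps $x$ to $h(C)x$, where $h$ is a real polynomial of degree at most $K$. A VNN alternates banks of such filters with a pointwise activation. We use a slightly more general description.

**Definition 1 (Analytic VNN).** An analytic VNN with shift operator $Z$ is a finite list of signals $u_1,\dots,u_J$ of length $N$. Each $u_j$ is one of the following:

- an input with entries in $[-1,1]$;
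- a shift $Zu_{j'}$ with $j'<j$;
- $f_j(u_1,\dots,u_{j-1})$, where $f_j:\mathbb R^{j-1}\to\mathbb R$ is real analytic and acts node by node.

The pooled output is $\Phi(Z)=N^{-1}\mathbf 1^\top u_J$. At complex arguments, $f_j$ means its holomorphic extension.

This covers VNNs of any depth and width with an analytic activation, followed by the node averaging used in [1]. By the chain rule, the derivative of $\Phi$ with respect to a filter coefficient is again the pooled output of an analytic VNN.

### B. Stochastic Sparsification

A *mask* assigns independent weights $w_{ij}=w_{ji}$ to the nonzero off-diagonal entries, with $\Pr(w_{ij}\neq0)\le p_{ij}$. The sparsified matrix has entries $\tilde c_{ij}=w_{ij}c_{ij}$ and $\tilde c_{ii}=c_{ii}$. The same $\tilde C$ is used at every hop and in every layer.

In Sections IV and V we take
$$p_{ij}=\min\{1,\ d\,|c_{ij}|\},\qquad d\ge1, \tag{1}$$
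so each row keeps at most $d$ off-diagonal entries on average. These are the absolute covariance value probabilities of [1] with a free scale.

Real weights face the following obstruction, even when they are dependent.

**Proposition 1.** *Let $\tilde C$ be a random real symmetric matrix with $\mathbb E\tilde C=C$ and $\Pr(\tilde c_{ij}\ne0)\le p_{ij}$ for $i\neq j$. Then some $x\in\{\pm1\}^N$ satisfies*
$$\frac{\mathbb E\|\tilde Cx\|^2}{N}-\frac{\|Cx\|^2}{N}\ \ge\ \frac1N\sum_{i\ne j,\ c_{ij}\ne0}c_{ij}^2\,\frac{1-p_{ij}}{p_{ij}} .$$
*For $C=\mathbf 1\mathbf 1^\top/N$, the probabilities (1) and $d\le N/2$, the right side is at least $1/(4d)$.*

The left side is the bias of a readout of the filter $h(\lambda)=\lambda^2$. It is also the bias of a VNN with one shift and a square activation, for which redrawing masks changes nothing.

## III. Exact Sparsification

Call a bounded complex random variable $w$ an *exact weight* if $\mathbb Ew^k=1$ for all integers $k\ge1$. This condition is necessary if all filters are to be unbiased. Indeed, on a $2\times2$ covariance with both variances equal to $a$, the filter $(\lambda-a)^k$ returns $w^k$ times its dense output.

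### A. The Holomorphic Mask

**Definition 2 (Holomorphic mask).** For $0<p<1$, put $r=(2-p)/p$. Let $w=0$ with probability $1-p$. Otherwise let $w=r\mathrm e^{\mathrm i\phi}$, where $\phi\in[-\pi,\pi]$ has density
$$\frac1{2\pi p}\left(\frac{r^2-1}{r^2-2r\cos\phi+1}-(1-p)\right). \tag{2}$$
For $p=1$ let $w=1$. The holomorphic mask draws each $w_{ij}$ from this law with $p=p_{ij}$.

The first term in parentheses is the Poisson kernel of the disc of radius $r$ at the point $1$. Its minimum is $(r-1)/(r+1)=1-p$, so (2) is a probability density. The construction removes the uniform part of this kernel and places its mass at the origin. By the mean value property, this changes the expectation of no entire function. As $p\to0$, the phase density tends to $(1+\cos\phi)/(2\pi)$.

**Theorem 1.** *The weights of Def. 2 are exact. Let $\tilde C$ be obtained from a holomorphic mask with any probabilities, and let $F$ be a vector-valued entire function of the matrix entries. Then*
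$$\mathbb E\,F(\tilde C)=F(C). \tag{3}$$
*If $F(C)$ is real, then also*
$$\mathbb E\|\operatorname{Re}F(\tilde C)-F(C)\|^2=\mathbb E\|\operatorname{Im}F(\tilde C)\|^2. \tag{4}$$

Identity (3) applies to filters of every order. It also applies to VNNs with an entire activation, such as GELU or a polynomial, to their squared loss written without conjugation, and to its gradient. The mask does not depend on the architecture.

By (4), the real part of the output can serve as the prediction and the imaginary part as an error estimate. No dense computation is needed for either.

### B. The Cost of Exactness

**Theorem 2.** *Let $w$ be an exact weight with $\Pr(w\ne0)\le p<1$. Then*
$$\operatorname{ess\,sup}|w|\ge\frac{2-p}{p},\qquad \mathbb E|w-1|^2\ge\frac{2(1-p)}p .$$
*Equality holds in the first bound only for the law of Def. 2. For that law, $\mathbb E|w-1|^2=(4-p)(1-p)/p$.*

*Comparison with Bernoulli masks.* A rescaled Bernoulli weight has maximum $1/p$ and variance $(1-p)/p$. The holomorphic weight is less than twice as large, and by (4) its real part has less than twice the variance.

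**Computational complexity.** Under (1), a shift costs $O(Nd)$ operations on average. Complex arithmetic needs two real channels and four real multiplications per retained entry.

## IV. Stability Analysis

Unbiasedness alone does not bound the error, since an entire function can be very large on rare masks. We now give quantitative bounds for the holomorphic mask with probabilities (1).

### A. Networks

**Theorem 3.** *For every analytic VNN there is a constant $\Lambda$, depending only on its list of operations, with the following property. Let $0<\beta\le1/2$ and $d\ge\Lambda^2\log(N/\beta)$. For any $C$ and any inputs, with probability at least $1-\beta$, the network is well defined on $\tilde C$ and*
$$\max_j\|u_j(\tilde C)-u_j(C)\|_\infty\le\Lambda\sqrt{\frac{\log(N/\beta)}d},\qquad |\Phi(\tilde C)-\Phi(C)|\le\Lambda\sqrt{\frac{\log(1/\beta)}{Nd}} .$$

The error at a node is governed by the number of entries kept per row. The pooled error is governed by the number kept in the whole matrix. The activations may have complex singularities, as tanh does, because the proof shows that all signals stay near the real axis.

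*Comparison with real masks.* For a fixed network and $d$ a sufficiently large multiple of $\log N$, the pooled error in Thm. 3 is of order $(N\log N)^{-1/2}$. At the same sparsity, the bias in Prop. 1 is of order $1/\log N$.

**Remark 1.** The constant $\Lambda$ can grow rapidly with depth and filter order. The theorem does not cover ReLU.

### B. Filters

For linear filters the dependence on the order is much milder, and no lower bound on $d$ in terms of $N$ is needed. A *readout* is a number $y^\top h(C)x$ with unit vectors $x,y$. For $C\in\mathcal C_m$ we call it *admissible* if $\|y\|_\infty\le m^{-1/2}$. Node averaging with $m=N$ is an example.

**Theorem 4.** *Let $h$ have order $K\ge1$ and be $P$-Lipschitz on $[-2,2]$. Put $G=\exp\{c(K/\sqrt d+K^2/d^2)\}$. For every $C$ and every unit vector $x$,*
$$\|h(\tilde C)x-h(C)x\|_{L^2}\lesssim\frac{P\,G\log(2K)}{\sqrt d}. \tag{5}$$
*For $C\in\mathcal C_m$, every admissible readout satisfies*
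$$\|y^\top h(\tilde C)x-y^\top h(C)x\|_{L^2}\lesssim\frac{P\,G}{\sqrt{dm}}. \tag{6}$$

The factor $G$ is bounded for orders up to $\sqrt d$, although $\tilde C$ is generally not normal and has complex eigenvalues.

*Comparison with redrawn masks.* The sparsification bound in [1, Thm. 5] requires a Lipschitz condition on a frequency response in $K$ variables. Its leading term is proportional to $\sum c_{ij}^2(1-p_{ij})$, which approaches the whole off-diagonal energy when few entries are kept. Theorem 4 uses the ordinary Lipschitz constant on a wider interval, and for fixed $d$ and $K$ the bound (6) tends to zero as $m$ grows.

## V. Optimality

We next compare with all other ways of using the retained entries. An *estimator* is any randomized function of $h$, $x$, $y$, the diagonal of $C$, all magnitudes $|c_{ij}|$, and the entries retained independently with probabilities (1). There is no limit on its computation. Filtering with a holomorphic mask is one such estimator.

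**Theorem 5.** *Let $m$ exceed an absolute constant and let $1\le d\le\sqrt m$.*

*(a) For $h(\lambda)=\lambda$, every estimator errs by at least $c/\sqrt{dm}$, with probability at least $1/3$, on some admissible readout with $C\in\mathcal C_m$.*

*(b) There is a $1$-Lipschitz function $h$ on $[0,1]$ for which the same holds with error $c/(\sqrt d\log m)$.*

*(c) Suppose also that $d\ge\log m$. For every $1$-Lipschitz $h$ on $[0,1]$ there is a polynomial $q$ of order $O(\sqrt d\log m)$ such that, for all $C\in\mathcal C_m$ and all admissible readouts,*
$$\|y^\top q(\tilde C)x-y^\top h(C)x\|_{L^2}\lesssim\frac1{\sqrt d\,\log m}.$$

By (a), the bound (6) is minimax optimal over Lipschitz filters of order at most $\sqrt d$. The example proving (a) also shows that the rate $1/\sqrt{Nd}$ in Thm. 3 cannot be improved.

Parts (b) and (c) determine the minimax rate over all Lipschitz responses. They also show that the exponent $K/\sqrt d$ in $G$ has the right order. The hard response in (b) can be replaced by a polynomial approximation of order $O(\sqrt d\log m)$. At that order, every estimator therefore loses a factor of order $\sqrt m/\log m$ relative to $1/\sqrt{dm}$.

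## VI. Related Works

*Sparsified filters and networks.* Stochastic sparsification of VNNs was introduced in [1] and is surveyed in [3]. It builds on filtering over independently redrawn graphs [4], [5], where independence makes the mean of a linear filter tractable. Spectral sparsifiers control the operator norm of the perturbation [6], and through it the error of a network [7], but they do not remove bias. The bias that nonlinearities cause in sampled graph networks is treated in [8] with stored activations, and it vanishes there as training converges.

*Debiasing one sample of entries.* Khetan and Oh [9] obtain unbiased estimates of traces of matrix powers by weighting each pattern of repeated edges separately. The number of patterns grows rapidly with the order. Asymmetric sampling and non-backtracking operators reduce the bias of leading eigenvalues in low-rank models [10], [11]. The closest idea to ours is due to Stefanski [12], who adds imaginary Gaussian noise to cancel additive Gaussian noise inside an entire function. Definition 2 achieves such a cancellation for erasures while keeping the erased entries at zero. We know of no earlier mask with property (3).

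*Techniques.* The modulus bound in Thm. 2 is Harnack's inequality. The process in Appendix B is a relative of Hardy martingales [13]. The form of Lemma 1 recalls the moment bounds of Bandeira and van Handel [14]. Gaining a logarithm through unbiased estimation of a polynomial approximation is classical in statistics [15]. Our lower bound combines cycles with matching spectral moments, as used in [16], with the information-percolation method of [17], [18].

## VII. Conclusion

Giving each retained covariance entry a suitable random phase makes one sparse matrix exactly unbiased for every entire function of the dense one. The cost is a factor below two in the size of the weights, together with complex arithmetic. Pooled outputs of analytic networks and readouts of filters then attain optimal rates. The results are theoretical, and we report no experiments. The practical size of the constants, ReLU networks, and the Lipschitz rate for $d<\log m$ remain open.

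## Appendix A. Proofs of Proposition 1 and Theorems 1 and 2

**Proposition 1.** By Cauchy–Schwarz, $c_{ij}^2\le p_{ij}\mathbb E\tilde c_{ij}^2$. Hence $\operatorname{Var}\tilde c_{ij}\ge c_{ij}^2(1-p_{ij})/p_{ij}$. Since $\mathbb E\tilde C=C$,
$$\mathbb E\|\tilde Cx\|^2-\|Cx\|^2=\mathbb E\|(\tilde C-C)x\|^2 .$$
The average of the right side over sign vectors is $\sum_{i,j}\operatorname{Var}\tilde c_{ij}$, which proves the bound. In the example the bound equals $(1-1/N)(1-d/N)/d$. ∎

**Theorem 1.** The Poisson kernel in (2) equals $\sum_{k\in\mathbb Z}r^{-|k|}\mathrm e^{\mathrm ik\phi}$. Subtracting a constant changes only the coefficient with $k=0$. Thus $\mathbb Ew^k=r^kr^{-k}=1$ for $k\ge1$.

By independence, (3) holds for every monomial in the entries. The power series of $F$ converges uniformly on the bounded range of $\tilde C$, so (3) holds for $F$. To obtain (4), apply (3) to the entire function $\sum_a(F_a(\cdot)-F_a(C))^2$ and take real parts. ∎

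**Theorem 2.** Let $R=\operatorname{ess\,sup}|w|\ge1$ and $s>R$. The power series of $(s-z)/(s+z)$ converges uniformly on $|z|\le R$. Exactness gives
$$\frac{s-1}{s+1}=\mathbb E\operatorname{Re}\frac{s-w}{s+w}=\mathbb E\frac{s^2-|w|^2}{|s+w|^2}\ge\mathbb E\frac{s-|w|}{s+|w|}.$$
Letting $s\downarrow R$, we obtain
$$\frac{R-1}{R+1}\ge\mathbb E\frac{R-|w|}{R+|w|}\ge\Pr(w=0)\ge1-p,$$
that is, $R\ge r$. Equality forces $|w|\in\{0,r\}$ and $\Pr(w=0)=1-p$. The moments then determine all Fourier coefficients of the phase, and hence its law.

Next, $\mathbb E(w-1)^2=0$ implies $\mathbb E|w-1|^2=2\operatorname{Var}(\operatorname{Re}w)$. This is at least $2(1-p)/p$ by the Cauchy–Schwarz step above. For Def. 2, $\mathbb E|w-1|^2=pr^2-1=(4-p)(1-p)/p$. ∎

## Appendix B. Proof of Theorem 3

Let $\delta_i$ be the standard basis vectors. For a pair $e=\{i,l\}$, put $A_e=\delta_i\delta_l^\top+\delta_l\delta_i^\top$ and $\varepsilon_e=c_e(w_e-1)$. Then $\tilde C=C+\sum_e\varepsilon_eA_e$.

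We have $\varepsilon_e=0$ if $p_e=1$, and always $|w_e-1|\le2/p_e$. Theorems 1 and 2 therefore give
$$\mathbb E\varepsilon_e^k=0\quad(k\ge1),\qquad|\varepsilon_e|\le\frac2d,\qquad\mathbb E|\varepsilon_e|^2\le\frac{4|c_e|}d. \tag{7}$$

We use Freedman's inequality [20]. If a real martingale starts at zero, has increments bounded by $a$, and has conditional variances summing to at most $V$, then its final value exceeds $s$ in modulus with probability at most $2\exp\{-s^2/(2V+2as)\}$.

Below, $L$ denotes constants that depend only on the list of operations.

**Step 1: stopping.** The entries of the dense signals $u_j(C)$ lie in an interval $[-a_0,a_0]$ depending only on that list. Choose $\rho\in(0,1]$ so that each $f_j$ is holomorphic, with bounded gradient, on the complex $3\rho$-neighborhood of $[-a_0,a_0]^{j-1}$ in the maximum norm. This neighborhood is convex.

Order the pairs as $e_1,\dots,e_M$ and set
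$$C_t=C+\sum_{s\le t}\varepsilon_{e_s}A_{e_s},\qquad B_t=|C|+\sum_{s\le t}|\varepsilon_{e_s}|A_{e_s},$$
with entrywise absolute values. The matrices $B_t$ are symmetric and entrywise nondecreasing in $t$, and $|C_t|\le B_t$.

Call $t$ *good* if the row sums of $B_t$ are at most $14$, and all signals at $C_t$ are defined and within $\rho$ of their dense values. Time $0$ is good. Let $T$ be the first time that is not good, or $M$ if there is none.

**Step 2: changing one entry.** Suppose $t-1$ is good and $e_t=\{i,l\}$. We claim that, for $d$ larger than a constant of the network, all signals at $C_{t-1}+\zeta A_{e_t}$ are holomorphic in $|\zeta|<3/d$ and satisfy, entrywise,
$$|u_j(C_{t-1}+\zeta A_{e_t})-u_j(C_{t-1})|\le L|\zeta|\sum_{k=0}^{j}B_{t-1}^k(\delta_i+\delta_l). \tag{8}$$

We argue by induction on $j$. Inputs do not change. For large $d$ the right side of (8) is at most $\rho$, so all earlier perturbed signals are within $2\rho$ of their dense values. In particular, they are bounded. A nodewise map then preserves the claim by its gradient bound. For a shift, use
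$$(C_{t-1}+\zeta A_{e_t})u'-C_{t-1}u=C_{t-1}(u'-u)+\zeta A_{e_t}u'$$
together with $|A_{e_t}u'|\le\|u'\|_\infty(\delta_i+\delta_l)$. This proves the claim.

**Step 3: martingales.** Expand in powers of $\zeta$ and substitute $\zeta=\varepsilon_{e_t}$. By (7), every nonconstant term has conditional mean zero. Thus each $u_j(C_{t\wedge T})$ is a martingale.

Let $Q=\sum_{k=0}^JB_{T-1}^k$. Its row and column sums are at most $L$, and it dominates the matrix sum in (8) for every $t\le T$. At a node $a$, the increments are therefore at most $L/d$. On every sample path, their conditional variances sum to at most
$$\frac Ld\sum_{\{i,l\}}|c_{il}|\,(Q_{ai}^2+Q_{al}^2)\le\frac Ld\sum_iQ_{ai}^2\le\frac Ld .$$
Averaging (8) over nodes bounds an increment of $\Phi(C_{t\wedge T})$ by $L|\varepsilon_{e_t}|/N$. These increments are at most $L/(Nd)$, and their conditional variances sum to at most $L/(Nd)$.

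**Step 4: conclusion.** Apply Freedman's inequality to the real and imaginary parts, with a union bound over nodes and signals. With probability at least $1-2\beta/3$, both bounds of the theorem hold at $C_T$ with a constant $L$. For large $\Lambda$, the first bound is below $\rho$.

By the Chernoff bound, every row retains at most $6d$ entries except with probability $N2^{-6d}\le\beta/3$. The row sums of $B_M$ are then at most $1+1+6d\cdot2/d=14$.

On the intersection of these events, $T$ is good. Hence $T=M$ and $C_T=\tilde C$. ∎

## Appendix C. Proof of Theorem 4

Write $D=\tilde C-C$, $\sigma=2/\sqrt d$, $b=2/d$, $v_e^2=\mathbb E|\varepsilon_e|^2$ and $v=\max_ev_e$. By (7), $v\le b$ and $\sum_{e\ni i}v_e^2\le\sigma^2$. For $C\in\mathcal C_m$ we also have $v\le2/\sqrt{dm}$.

### A. Preliminaries

For a set $S$ of pairs, let $\mathcal H_S$ consist of the $\mathbb C^N$-valued polynomials in $(\varepsilon_e)_{e\in S}$ that are divisible by $\prod_{e\in S}\varepsilon_e$. These spaces are mutually orthogonal in $L^2$: if $e\in S\setminus S'$, integrate first over $\varepsilon_e$ and use (7). Deterministic matrices preserve each $\mathcal H_S$. Put $\mathcal H_{\le k}=\bigoplus_{|S|\le k}\mathcal H_S$.

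**Lemma 1.** *If $\psi\in\mathcal H_{\le k}$, then $D\psi\in\mathcal H_{\le k+1}$ and*
$$\|D\psi\|_{L^2}\le(\sigma+3b\sqrt k)\,\|\psi\|_{L^2}. \tag{9}$$
*For every deterministic $g\in\mathbb C^N$,*
$$\|g^\top D\psi\|_{L^2}\le2(k+1)\,(v\|g\|+b\|g\|_\infty)\,\|\psi\|_{L^2}. \tag{10}$$

*Proof.* Write $\psi=\sum_S\psi_S$ and $D_S=\sum_{e\in S}\varepsilon_eA_e$. Split $D\psi=\psi^0+\psi^+$, where
$$\psi^0=\sum_SD_S\psi_S,\qquad\psi^+=\sum_T\sum_{e\in T}\varepsilon_eA_e\psi_{T\setminus e}.$$
The term indexed by $S$ lies in $\mathcal H_S$, and the term indexed by $T$ lies in $\mathcal H_T$. Since $\|D_S\|\le\|D_S\|_F\le b\sqrt{2k}$, orthogonality gives $\|\psi^0\|_{L^2}\le b\sqrt{2k}\,\|\psi\|_{L^2}$.

Now expand $\|\psi^+\|_{L^2}^2$ within each $T$. The variable $\varepsilon_e$ is independent of $\psi_{T\setminus e}$, and $\sum_ev_e^2A_e^2\preceq\sigma^2I$. The diagonal terms therefore sum to at most $\sigma^2\|\psi\|_{L^2}^2$.

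A cross term with $e\ne f$ vanishes unless the pairs share a node, say $e=\{i,j\}$ and $f=\{i,l\}$. In that case its modulus is at most
$$\frac{v^2}2\left(\|\psi_{T\setminus e}(j)\|_{L^2}^2+\|\psi_{T\setminus f}(l)\|_{L^2}^2\right).$$
Use the symmetry between $e$ and $f$ and set $S=T\setminus e$. The cross terms sum to at most
$$v^2\sum_S\sum_{f\in S}\sum_{i\in f}\sum_j\|\psi_S(j)\|_{L^2}^2\le2kv^2\|\psi\|_{L^2}^2 .$$
Since $v\le b$ and $2\sqrt2<3$, this proves (9).

For (10), Cauchy–Schwarz over the at most $k+1$ elements of $T$ gives
$$\|g^\top\psi^+\|_{L^2}^2\le(k+1)v^2\sum_S\sum_e\|g^\top A_e\psi_S\|_{L^2}^2\le2(k+1)v^2\|g\|^2\|\psi\|_{L^2}^2 .$$
Also $\|D_Sg\|\le\sqrt2\,kb\|g\|_\infty$, so $\|g^\top\psi^0\|_{L^2}\le\sqrt2\,kb\|g\|_\infty\|\psi\|_{L^2}$. ∎

For a polynomial $q$, let $q^{[k]}$ be the part of $q(C+D)$ that is homogeneous of degree $k$ in $D$. Put
$$s_k=\sigma+3b\sqrt k,\qquad a_k(n)=(\mathrm e\,n s_k/k)^{k-1}.$$

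**Lemma 2.** *Let $q$ have degree at most $n$, where $n\geq1$, and let $|q|\le M$ on $[-2,2]$. For $k\ge1$ and unit $x$,*
$$\|q^{[k]}x\|_{L^2}\lesssim Mn\,\sigma\,a_k(n).$$
*For $C\in\mathcal C_m$ and an admissible readout,*
$$\|y^\top q^{[k]}x\|_{L^2}\lesssim Mn\,\frac{1+n/\sqrt d}{\sqrt{dm}}\,a_k(n).$$

*Proof.* Let $\gamma=k/n$, let $\Gamma$ be the curve at distance $\gamma$ from $[0,1]$, and let $R(z)=(zI-C)^{-1}$. Then
$$q^{[k]}=\frac1{2\pi\mathrm i}\oint_\Gamma q(z)\,R(z)\,(DR(z))^k\,dz. \tag{11}$$
This follows for small $D$ from the Neumann series, and for all $D$ by homogeneity.

We first bound $q$ on $\Gamma$. For $z=2\cos(\phi+\mathrm i\eta)$, Bernstein's growth inequality gives $|q(z)|\le M\mathrm e^{n|\eta|}$. If $|\sin\phi|\ge1/2$, then $|\operatorname{Im}z|\ge|\eta|$. Otherwise $|\operatorname{Re}z|-1\ge\sqrt3\cosh\eta-1\ge|\eta|$. In both cases $|\eta|\le\operatorname{dist}(z,[0,1])$, so $|q|\le M\mathrm e^k$ on $\Gamma$.

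For $\lambda\in[0,1]$, the two segments and two semicircles of $\Gamma$ give $\oint|z-\lambda|^{-2}|dz|\le4\pi/\gamma$. By the spectral theorem and by duality,
$$\oint\|R(z)x\|^2|dz|\le\frac{4\pi}\gamma,\qquad\Big\|\oint R(z)\psi(z)\,dz\Big\|^2\le\frac{4\pi}\gamma\oint\|\psi(z)\|^2|dz|. \tag{12}$$
By (9), $\|(DR)^kx\|_{L^2}\le\sigma(s_k/\gamma)^{k-1}\|Rx\|$. Substituting in (11) and using both parts of (12) gives
$$\|q^{[k]}x\|_{L^2}\le\frac{2M\mathrm e^k\sigma}{\gamma}\Big(\frac{s_k}\gamma\Big)^{k-1}=\frac{2\mathrm e}{k}\,Mn\,\sigma\,a_k(n).$$

For the readout, let $g=R(z)y$, so that $(z-c_{ii})g_i=y_i+\sum_{j\ne i}c_{ij}g_j$. The off-diagonal part of a row has Euclidean norm at most $m^{-1/2}$. Also $\|g\|\ge1/(1+\gamma)$. Hence
$$\|g\|_\infty\le\frac{1+\|g\|}{\gamma\sqrt m}\le\frac{1+2/\gamma}{\sqrt m}\|g\|\le\frac{3n}{\sqrt m}\|g\| .$$
Apply (10) to $\psi=R(DR)^{k-1}x\in\mathcal H_{\le k-1}$. The $L^2$ norm of $y^\top R(DR)^kx$ is at most
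$$2k\cdot\frac{2(1+3n/\sqrt d)}{\sqrt{dm}}\Big(\frac{s_k}\gamma\Big)^{k-1}\|Ry\|\,\|Rx\| .$$
Integrate in (11) and use $\oint\|Ry\|\|Rx\||dz|\le4\pi/\gamma$. This gives the second bound. ∎

### B. Main Statement

Jackson's theorem [21] states that a $P$-Lipschitz function on $[-2,2]$ is within $cP/n$ of a polynomial of degree at most $n$. Let $K'\in[K,2K)$ be a power of two. For $n=1,2,4,\dots,K'$, let $h_n$ be the best approximation to $h$ of degree at most $n$, and set $h_{1/2}=h(0)$. With $q_n=h_n-h_{n/2}$,
$$h=h(0)+\sum_nq_n,\qquad\max_{[-2,2]}|q_n|\lesssim P/n .$$

Since $k^{k-1}\ge(k-1)!$,
$$\sum_{k\ge1}a_k(n)\le\sum_{j\ge0}\frac{(2\mathrm en\sigma)^j}{j!}+\sum_{j\ge0}\frac{(6\mathrm enb)^j}{\sqrt{j!}}\le\mathrm e^{2\mathrm en\sigma}+\sqrt2\,\mathrm e^{(6\mathrm enb)^2}. \tag{13}$$
The last step uses Cauchy–Schwarz with weights $2^{-j}$.

**Terms with $k\ge2$.** The dyadic sum satisfies $\sum_na_k(n)\le2a_k(K')$. By Lemma 2 and (13), these terms contribute $O(PG/\sqrt d)$ to (5) and $O(PG/\sqrt{dm})$ to (6). The factor $1+K'/\sqrt d$ is absorbed in $G$.

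**The term $k=1$.** Summing Lemma 2 over $n$ gives $\|h^{[1]}x\|_{L^2}\lesssim P\sigma\log(2K)$, which completes (5).

For (6), write $y^\top h^{[1]}x=\sum_{i,j}W_{ij}D_{ij}$. In an eigenbasis of $C$, the matrix $W$ is the entrywise product of $yx^\top$ with the divided differences of $h$. Thus $\|W\|_F\le P$, and
$$\mathbb E|y^\top h^{[1]}x|^2=\sum_{e=\{i,j\}}v_e^2\,(W_{ij}+W_{ji})^2\le2v^2P^2\le\frac{8P^2}{dm}.\qquad∎$$

## Appendix D. Proof of Theorem 5

### A. Upper Bound (c)

Extend $h$ by constants to $[-4,4]$. Convolve $h(4\cos\theta)$ with a Jackson kernel of degree at most $K$. This kernel is even and nonnegative, has integral one, and has first absolute moment $O(1/K)$ [21].

The result is $q(4\cos\theta)$ for a polynomial $q$ of order $K$ with $|q-h|\lesssim1/K$. It is $4$-Lipschitz in $\theta$, so $q$ is $2$-Lipschitz on $[-2,2]$.

Take $K=\lceil c_1\sqrt d\log m\rceil$ with $c_1$ a small absolute constant. Since $d\ge\log m$, we have $G\lesssim m^{1/4}$. By (6), the total error is $O(1/K+d^{-1/2}m^{-1/4})$, which proves (c).

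### B. A Testing Bound

Both lower bounds use matrices with $c_{ii}=1/2$ and $c_e=s_e/(4m)$, where $s_e=\pm1$, on a known graph of degree at most $2m$. All other entries vanish. By diagonal dominance, these matrices lie in $\mathcal C_m$. Their magnitudes carry no information, and each edge is retained with probability $p=d/(4m)$.

Let $\tau$ be a uniform sign. Let $\chi_e$ be signs that depend on $\tau$ and possibly on other hidden variables. Given these, draw the $s_e$ independently with mean $\alpha\chi_e$, where $0<\alpha\le1$. Let $Y_e$ be $s_e$ if $e$ is retained, and blank otherwise.

We use the strong data processing inequality for a binary symmetric channel [19]. It states that if $U\to\chi\to s$ is a Markov chain, $\chi$ and $s$ are signs, and $\mathbb E[s\mid\chi]=\alpha\chi$, then $I(U;s)\le\alpha^2I(U;\chi)$.

Following [17], let $Y_e'$ reveal $\chi_e$ independently with probability $p\alpha^2$, in which case we call $e$ *open*. Let $O$ collect the observations, of either kind, on all other edges. Then
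$$I(\tau;Y_e\mid O)\le p\alpha^2I(\tau;\chi_e\mid O)=I(\tau;Y_e'\mid O).$$
Replacing the observations one at a time gives $I(\tau;Y)\le I(\tau;Y')$.

Suppose the following two conditions hold.

1. $I(\tau;Y')\le2^{-8}$, in nats.
2. The readout equals $\tau\Delta+\xi$ with $\mathbb E\xi^2\le\Delta^2/40$.

By Pinsker's inequality, the two conditional laws of $Y$ are within $\sqrt{2I(\tau;Y)}<0.1$ in total variation. Any estimate therefore fails to have the sign of $\tau$ with probability at least $0.45$. By Chebyshev's inequality, $|\xi|\le\Delta/2$ with probability at least $0.9$. The error is thus at least $\Delta/2$ with probability greater than $1/3$. The same then holds for some fixed matrix in the support of the prior.

### C. Lower Bound (a)

Take the complete bipartite graph on two sets $V_0,V_1$ of size $m$. Let $\chi_e=\tau$ and $\alpha=1/(8\sqrt{dm})$. Some edge is open with probability at most $m^2p\alpha^2=2^{-8}$, which gives condition 1.

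Let $x=\mathbf 1_{V_0}/\sqrt m$ and $y=\mathbf 1_{V_1}/\sqrt m$. Given $\tau$, the readout $y^\top Cx$ has mean $\tau\alpha/4$ and variance at most $1/(16m^2)$. Since $d\le\sqrt m$, condition 2 holds with $\Delta=\alpha/4$ for large $m$. This proves (a).

Here $N=2m$ and $N^{-1}\mathbf 1^\top C\mathbf 1=1/2+y^\top Cx$, so the bound also applies to a pooled output.

### D. Lower Bound (b)

Let $\alpha=1/\sqrt d$ and $\ell=\lceil\log_2m\rceil+8$. Arrange sets $V_0,\dots,V_{\ell-1}$ of size $m$ in a cycle, and join consecutive sets completely. Put $z_i=1$ on $V_0$, and draw independent uniform signs $z_i$ elsewhere. Set $\chi_{ij}=\tau z_iz_j$ between $V_{\ell-1}$ and $V_0$, and $\chi_{ij}=z_iz_j$ on all other edges. Take $x=y=\mathbf 1_{V_0}/\sqrt m$.

**Condition 1.** Unroll the cycle by attaching $V_{\ell-1}$ to a copy $V_\ell$ of $V_0$ whose signs all equal $\tau$. Every $\chi_e$ is now the product of the signs at its endpoints.

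Edges are open with probability $1/(4m)$, and degrees are at most $2m$. An open path from $V_0$ to $V_\ell$ has at least $\ell$ edges. Such a path therefore exists with probability at most $m(2m)^\ell(4m)^{-\ell}\le2^{-8}$.

If none exists, flip all signs in the open clusters that meet $V_\ell$. This preserves the prior and the observation $Y'$, and it reverses $\tau$. Hence $I(\tau;Y')\le2^{-8}\log2$.

**Condition 2.** Let $U$ have the orthonormal columns $(z\odot\mathbf 1_{V_k})/\sqrt m$ for $0\le k<\ell$. Let $H_\tau$ be the adjacency matrix of the $\ell$-cycle with sign $\tau$ on its closing edge, and put $B=I/2+\alpha H_\tau/4$. The conditional mean $\bar C=\mathbb E[C\mid z,\tau]$ satisfies $\bar CU=UB$, and $x=U\delta_0$.

The eigenvalues of $B$ are $1/2+(\alpha/2)\cos\phi$, where $\phi$ runs over the $\ell$ solutions of $\mathrm e^{\mathrm i\ell\phi}=\tau$. The eigenvectors are $(\mathrm e^{\mathrm ik\phi}/\sqrt\ell)_k$.

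With $T_\ell$ the Chebyshev polynomial, define
$$h\Big(\frac12+\frac\alpha2t\Big)=\frac\alpha{4\ell}(1-t^2)\,T_\ell(t)\quad\text{for }|t|\le1,$$
and let $h=0$ elsewhere. The derivative of $(1-t^2)T_\ell(t)$ is at most $2+\ell\le2\ell$ in modulus on $[-1,1]$, so $h$ is $1$-Lipschitz. We have $T_\ell(\cos\phi)=\tau$, and $\sin^2\phi$ averages to $1/2$ over the $\ell$ angles. Therefore
$$h(B)_{00}=\tau\Delta,\qquad\Delta=\frac\alpha{8\ell}.$$

It remains to bound $\xi=x^\top(h(C)U-Uh(B))\delta_0$. Comparing entries in eigenbases of $C$ and $B$, the Lipschitz property gives
$$|\xi|\le\|h(C)U-Uh(B)\|_F\le\|CU-UB\|_F=\|(C-\bar C)U\|_F .$$
Given $z$ and $\tau$, each row of $C-\bar C$ has at most $2m$ nonzero entries. They are independent and centered, with variance at most $1/(16m^2)$. Thus $\mathbb E\xi^2\le\ell/(8m)$. Since $d\le\sqrt m$, this is at most $\Delta^2/40$ for large $m$. The testing bound gives error $\Delta/2=1/(16\ell\sqrt d)$, which proves (b). ∎
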